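# The Convergence Hypothesis of an Augmented Lagrangian Decomposition Method for Chance-Constrained Problems Is Σ₂-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** The augmented Lagrangian decomposition method of Bai, Sun and Zheng has stationary accumulation points if its multipliers are bounded and their increments are square summable. We determine how hard this hypothesis is to check, in exact arithmetic. For every fixed rational penalty, proximal weight and step size κ ∈ (0,1], it is Σ₂-complete, and hence undecidable even with an oracle for the halting problem. Hardness holds for a strongly convex quadratic objective, a polytope and three equally likely scenarios, one of which may be violated. The instance depends on the parameters. One may vary only the starting point, or use the default initialization and vary one linear inequality. Each of these runs either converges linearly to the global minimizer or has an infeasible, nonstationary accumulation point. For rational κ ∈ (0,1), a second construction gives one feasibility problem on which termination is undecidable for all sufficiently large penalties at once.

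**Key words:** chance-constrained optimization; alternating direction method of multipliers; counter machine; arithmetical hierarchy; lower bound

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad \mathbb P\{g(x,\xi)\ge0\}\ge1-\alpha,\quad x\in X,\tag{P}$$

with a smooth objective $f$, a compact convex set $X$ and a risk level $\alpha\in(0,1/2)$. We make two assumptions.

(A1) The vector $\xi$ takes the values $\xi^1,\dots,\xi^N$, each with probability $1/N$.

(A2) Each vector function $g(\cdot,\xi^i)$ is affine.

A point of $X$ is thus feasible when it violates at most $K=\lfloor N\alpha\rfloor$ scenarios.

Bai, Sun and Zheng (2021) solve (P) by an augmented Lagrangian decomposition method (ALDM). It is a proximal alternating direction method of multipliers (ADMM) in which one block is a knapsack problem. Their Theorem 1 states that every accumulation point is first-order stationary, provided that the multipliers satisfy

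$$\sup_k\|\lambda^k\|<\infty\quad\text{and}\quad\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty.\tag{H}$$

Similar hypotheses appear in other analyses of nonconvex ADMM, such as Shen et al. (2014). Since (H) refers to the whole run, one would like to remove it, to restate it as a test on the data, or to supplement it with an iteration bound.

Some nonconvex problems need no such hypothesis. Li and Pong (2015) and Wang et al. (2019) control the multipliers through a smooth block. Lin et al. (2026) treat two nonsmooth blocks under prox-regularity and subtransversality, and Xie et al. (2026) prove local convergence under a second-order condition. The last two papers also give nonconvergent examples, and Bauschke and Noll (2014) exhibit cycling for the related Douglas–Rachford method. Such examples leave open whether the convergent runs can be characterized.

A separate literature shows that piecewise affine maps can simulate universal machines (Koiran et al. 1994, Siegelmann and Sontag 1995) and have undecidable stability problems (Blondel et al. 2001). Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent. We borrow the idea of encoding a machine in a piecewise linear map. The idea of realizing linear maps, up to scale, by products of orthogonal projections is also known (see Oikhberg 1999).

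Recall that $\mathcal H\subseteq\mathbb N$ is a *Σ₂ set* if $\mathcal H=\{j:\exists a\,\forall b\ \mathcal R(j,a,b)\}$ for a decidable relation $\mathcal R$. A Σ₂-complete set is not decidable with a halting oracle, and neither it nor its complement is recursively enumerable (Soare 1987). We obtain the following results.

- For fixed rational parameters with step size in $(0,1]$, deciding (H) is Σ₂-complete for strongly convex quadratic objectives over polytopes. Hardness holds with $N=3$ and $K=1$. These values are minimal, because $N\le2$ forces $K=0$.
- On the same instances, the conclusion of the convergence theorem fails whenever (H) fails. When (H) holds, there is no computable bound on the last iteration with a large residual.
- For rational step sizes in $(0,1)$, a large penalty does not restore decidability. On one feasibility problem with $K=4$, termination is undecidable for all large penalties.

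Simulating a machine until it halts gives only the hardness of the halting problem. To go further, the simulation must continue forever inside a run that may converge. We therefore let the convex part of the iteration compute at a geometrically shrinking scale. The knapsack step amplifies its signals into disturbances of fixed size, which do not damage the computation.

Section 2 describes the subproblems and the encoding of machines. Section 3 proves the completeness theorem. Section 4 treats large penalties, and Section 5 concludes.

## 2. The Subproblems and an Encoding of Counter Machines

Let $G(x)$ stack the vectors $g(x,\xi^i)$, and let $T$ be its constant Jacobian. Let $d_i\le0$ be any lower bound for $g(\cdot,\xi^i)$ on $X$. Put

$$\mathcal L(x,y,\lambda)=f(x)+\lambda^T(y-G(x))+\tfrac\rho2\|y-G(x)\|^2 .$$

**Algorithm 1 (ALDM of Bai et al. 2021, with proximal matrix $hI$).** Given $\rho>0$, $\kappa>0$, $x^0\in X$ and $\lambda^0$, repeat the following steps.

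*Step 1.* Let $y^{k+1}$ minimize $\mathcal L(x^k,\cdot,\lambda^k)$ subject to $y_i\ge d_i$ for at most $K$ *dropped* scenarios and $y_i\ge0$ for the remaining, *kept*, scenarios.

*Step 2.* Let $x^{k+1}$ minimize $\mathcal L(\cdot,y^{k+1},\lambda^k)+\frac h2\|\cdot-x^k\|^2$ over $X$.

*Step 3.* Stop if $\|y^{k+1}-G(x^{k+1})\|^2\le\epsilon$.

*Step 4.* Set $\lambda^{k+1}=\lambda^k+\kappa\rho\,(y^{k+1}-G(x^{k+1}))$.

We call $\|y^{k+1}-G(x^{k+1})\|$ the *residual*. Statements about convergence refer to the infinite run with Step 3 omitted. We also allow $h=0$. The experiments of Bai et al. use $\kappa=0.1$ with $\lambda^0=0$ and $x^0\in\arg\min_Xf$, which we call the *default initialization*.

Write $\beta=1-\kappa$, $u^k=\lambda^k/\rho$, $a^k=u^k-G(x^k)$ and $s^k=y^{k+1}+a^k$. Step 1 drops the $K$ scenarios with the largest values of $\|(a_i^k)_+\|^2-\|(a_i^k+d_i)_+\|^2$, and

$$s_i^k=(a_i^k)_+\ \text{ if $i$ is kept},\qquad s_i^k=(a_i^k+d_i)_+\ \text{ if $i$ is dropped}.\tag{1}$$

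With $D=T^TT+(h/\rho)I$, Steps 2 and 4 become

$$x^{k+1}=\arg\min_{x\in X}\Big\{f(x)/\rho+\tfrac12\|x-x^k\|_D^2-(s^k)^TTx\Big\},\tag{2}$$

$$\begin{aligned}u^{k+1}&=\beta u^k+\kappa\big(s^k+G(x^k)-G(x^{k+1})\big),\\ a^{k+1}&=\beta a^k+\kappa s^k+G(x^k)-(1+\kappa)G(x^{k+1}).\end{aligned}\tag{3}$$

From now on, $\lambda^0=0$ and $0<\kappa\le1$. Call a scalar row $g$ of $G$ *idle* if $\min_Xg\ge\max_Xg-\min_Xg$. As long as $s$ has vanished in a row, (3) gives $u^k=\kappa(\bar g-g(x^k))$, where $\bar g$ is a convex combination of values of $g$ on $X$. By induction, an idle row has $a^k\le0$ and $s^k=0$ for all $k$. It affects the run only through $D$.

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. Each state carries one of two instructions:

- increment a counter and jump;
- jump to one state if a counter is zero, and otherwise decrement it and jump to another.

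The input $j$ is placed in the first counter. Our machines run forever and have a distinguished state $q_*$. Time $l$ is *marked* if the state after $l$ instructions is $q_*$.

Counter machines can carry out any algorithm (Minsky 1967). For each Σ₂ set $\mathcal H$, there is therefore a machine with finitely many marked times exactly when $j\in\mathcal H$. For $a=0,1,\dots$, it searches for a $b$ that falsifies $\mathcal R(j,a,b)$, and it visits $q_*$ before passing to the next $a$.

We encode a machine by four cones of vectors $\omega=(z,w,w',w_0,o)$, where $w_0$ and $o$ are scalars:

$$\begin{aligned}C_1&=\{w=Az,\ w'=Vz,\ w_0=A_0z\},& C_2&=\{z=0,\ w'=0,\ w\ge0,\ w_0\ge0\},\\ C_3&=\{z=Bw,\ w'=V'w,\ o=w_0\},& C_4&=\{w=0,\ w'=0,\ w_0=o=0\}.\end{aligned}$$

A *round* consists of projecting onto $C_1,C_2,C_3,C_4$ in this order.

**Lemma 1.** *For every machine there are integer matrices $A,A_0,B,V,V'$, an integer $c\ge2$, and nonempty open rational polyhedral cones $O_j$, computable from $j$ and not restricting $o$, with the following properties. Start from $\omega\in O_j$ and number the rounds $l=0,1,\dots$.*

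*(i) After the projection onto $C_2$ in round $l$, we have $w_0=0$ if time $l$ is not marked, and $w_0\ge c_0c^{-2l}$ if it is. Here $c_0>0$ depends only on the starting vector.*

*(ii) Each round at least halves $\|\omega\|$.*

*Proof.* Let $z$ have an entry $z_0$, an entry $z_q$ for each state and an entry $\bar z_i$ for each counter. Say that $z$ *represents* state $q'$ with counter values $n_i$ if

$$|z_q-z_0\mathbf 1_{q=q'}|<z_0/6,\qquad|\bar z_i-z_0n_i|<z_0/6\qquad\text{for all }q,i.$$

Put $S(t)=(3t-z_0)_+-(3t-2z_0)_+$. Give each transition out of state $q$ an *activation*:

- $S(z_q)$ for an increment;
- $S(z_q-\bar z_i)$ for the zero branch of a test of counter $i$;
- $S(z_q)-S(z_q-\bar z_i)$ for its decrement branch.

If $z$ represents a configuration, the transition taken has activation exactly $z_0$, and all others have activation $0$.

Define $\Phi(z)$ as follows. Keep $z_0$, and replace $z_q$ by the sum of the activations entering $q$. To $\bar z_i$, add the activations that increment counter $i$ and subtract those that decrement it. Then $\Phi(z)$ represents the next configuration. Since $t=t_+-(-t)_+$, we can write $\Phi(z)=B(Az)_+$ with integer matrices $A$ and $B$. Let $A_0z=3z_{q_*}-z_0$. This exceeds $z_0$ when the represented state is $q_*$, and is negative otherwise.

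A symmetric diagonally dominant integer matrix with nonnegative diagonal is a sum of matrices $e_ie_i^T$ and $(e_i\pm e_k)(e_i\pm e_k)^T$. For a large integer $c\ge2\|A\|\|B\|$, there are thus integer matrices $V,V'$, padded to equal height, with

$$I+A^TA+A_0^TA_0+V^TV=cI,\qquad I+B^TB+V'^TV'=cI.$$

Whenever $I+E^TE=cI$, the projection of $(z,0)$ onto the graph of $E$ is $(z,Ez)/c$.

Let $\hat z$ be the $z$-block after the projection onto $C_1$. Projection onto $C_2$ leaves $w=(A\hat z)_+$ and $w_0=(A_0\hat z)_+$. The round ends at $(\Phi(\hat z)/c,0,0,0,0)$, which proves (ii). In the next round, $\hat z$ is replaced by $\Phi(\hat z)/c^2$. Let $O_j$ consist of the vectors whose first $\hat z$ represents the initial configuration with input $j$. Then (i) follows. □

Write $C_t=\{\omega:\nu^T\omega\le0\ \ \forall\nu\in\mathcal N_t\}$. Here $\mathcal N_t$ consists of the normals of the displayed scalar constraints, taken with both signs for equations and scaled rationally so that $\|\nu\|\le1$.

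## 3. The Complexity of the Convergence Hypothesis

The stationarity conditions (19)–(20) of Bai et al. (2021) include complementarity with a constraint function that is negative at infeasible points. For convex $f$, an infeasible point can therefore satisfy them only if it minimizes $f$ over $X$.

**Theorem 1.** *Fix rational $\kappa\in(0,1]$, $\rho>0$ and $h\ge0$, and a Σ₂ set $\mathcal H$. There is a rational instance of (P) with $N=3$, $\alpha=1/3$, a strongly convex quadratic $f$, and a polytope $X$ that has an interior point strictly satisfying all three scenarios. There are also open sets $U_j\subset X$, each containing a rational point computable from $j$. Every run with $x^0\in U_j$ and $\lambda^0=0$ has bounded multipliers and behaves as follows, whatever the bounds $d_i$ and the tie-breaking in Step 1.*

*(a) If $j\in\mathcal H$, then $(x^k,\lambda^k)$ converges R-linearly, (H) holds, and the limit of $x^k$ is the unique global minimizer.*

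*(b) If $j\notin\mathcal H$, then the residual is at least $2/5$ infinitely often, (H) fails, and $\{x^k\}$ has an infeasible, nonstationary accumulation point.*

*Moreover, one linear inequality, computable from $j$, can be added to $X$ so that the same conclusions hold for the default initialization.*

We comment on the construction before giving the proof. Scenario 3 is always kept and drives a damped oscillator. The oscillator closes four groups of inequalities of $X$ in turn, which carries out the projections of Lemma 1. Scenarios 1 and 2 compete in the knapsack step and are tied in the limit. The computation decays more slowly than the gap between them, so a sufficiently late marked time reverses their order.

### 3.1. The instance

The variables are $x=(\sigma,p,\zeta,v_1,v_2,\tau,\omega)$, where $\tau=(\tau_{t,\pm})_{t=1}^4\in\Re^8$. Lemma 2 will supply small rationals $\mu,\delta\in(0,1)$ and a rational linear map $\ell:\Re^2\to\Re^8$. Let $X$ be defined by $\|x\|_\infty\le3$ and

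$$o\le\sigma,\qquad\tau\ge0,\qquad\nu^T\omega\le b_t:=\tau_{t,+}+\tau_{t,-}\quad(\nu\in\mathcal N_t,\ t=1,\dots,4).\tag{4}$$

We call the inequalities with index $t$ *gate $t$*. The objective is given by

$$\frac{f(x)}\rho=\sigma^2+(p+\tfrac12)^2+(\zeta+\tfrac14)^2+\frac1\kappa\Big[\delta v_1^2+\delta(v_2-v_1)^2+\delta^2\|\tau-\ell(v_1,v_2)\|^2+\delta^4\|\omega\|^2\Big].$$

Scenario 1 has the row $g_1=\sigma-1$. Scenario 2 has the row $g_2=p$. Scenario 3 has the two rows $g_\pm=(\zeta\pm\mu v_1)/2$.

Posing the problem in a small rational multiple of $x$ reduces the effective value of $h$, so we may assume $h/\rho\le\delta^3$. The four rows above contribute $\mathrm{diag}(1,1,\frac12,\frac{\mu^2}2,0,\dots,0)$ to $D$. For a positive integer $b$, the row $(x_i+9)/b$ is idle and adds $1/b^2$ to $D_{ii}$. By appending such rows to scenario 3, we arrange that

$$D=\tfrac2\kappa\,\mathrm{diag}(1,1,1,1,\delta,\delta^3,\dots,\delta^3).$$

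Constant positive rows give the three scenarios equal length.

The point with $\sigma=2$, $p=\zeta=1$, $\tau=\mathbf 1$ and all other entries zero is interior to $X$ and strictly satisfies every scenario. The point with $\sigma=o=p=-1$, $\tau=\mathbf 1$ and all other entries zero also lies in $X$. Hence the lower bounds of the rows $g_1$ and $g_2$ satisfy

$$d_1\le-2,\qquad d_2\le-1.\tag{5}$$

Scenario 1 forces $f/\rho\ge1$, while scenarios 2 and 3 force $p,\zeta\ge0$. The unique global minimizer is therefore $x=0$, where $f/\rho=5/16$.

Lemma 2 will also supply a rational open box $\mathcal B$ and a positive rational $r\le\kappa^2/20$. Define $U_j$ by

$$|p+\tfrac12|<\tfrac1{10},\quad|\zeta+\tfrac14|<\tfrac1{10},\quad(v_1,v_2,\tau)\in\mathcal B,\quad\omega\in O_j,\quad\|\omega\|<\sigma<r.$$

### 3.2. Reduced runs

A *reduced run* starts in $U_j$ with $u^0=0$ and follows (2)–(3), with the bound $\|x\|_\infty\le3$ removed. It uses $s=0$ on idle rows, $s_\pm=a_\pm$, and one of the choices

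$$(s_1,s_2)=(0,a_2)\ \text{ with }a_1\ge a_2,\qquad(s_1,s_2)=(a_1,0)\ \text{ with }a_1\le a_2.$$

A step of the second kind is a *burst*. We will show that every run of Algorithm 1 from $U_j$ is a reduced run.

Multiply the objective in (2) by $\kappa/2$, and let $\pi_k\ge0$ be the multiplier of $o\le\sigma$. Put $a_0=a_++a_-$ and $v_3=(a_+-a_-)/\mu$. The optimality conditions and (3) give

$$\begin{aligned}(1+\kappa)\sigma^{k+1}&=\sigma^k+\tfrac\kappa2s_1^k+\pi_k,& a_1^{k+1}-1&=\beta(a_1^k-1)+\tfrac\kappa2s_1^k-\pi_k,\\ (1+\kappa)p^{k+1}&=p^k-\tfrac\kappa2(1-s_2^k),& 1-a_2^{k+1}&=\beta(1-a_2^k)+\tfrac\kappa2(1-s_2^k),\\ (1+\kappa)\zeta^{k+1}&=\zeta^k-\tfrac\kappa4(1-a_0^k),& 1-a_0^{k+1}&=(1-\tfrac\kappa4)(1-a_0^k).\end{aligned}\tag{6}$$

They also give $v_3^{k+1}=v_3^k+v_1^k-(1+\kappa)v_1^{k+1}$, with $v_3^0=-v_1^0$. Put $\gamma=\kappa\mu^2/4$. Subject to (4) with $\sigma=\sigma^{k+1}$, the remaining variables minimize

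$$\begin{aligned}&\tfrac12(v_1-v_1^k)^2-\gamma v_3^kv_1+\tfrac\delta2\big[v_1^2+(v_2-v_1)^2+(v_2-v_2^k)^2\big]\\&\quad+\tfrac{\delta^2}2\|\tau-\ell(v_1,v_2)\|^2+\tfrac{\delta^3}2\big[\|\tau-\tau^k\|^2+\|\omega-\omega^k\|^2+\delta\|\omega\|^2\big].\end{aligned}\tag{7}$$

In particular, $\omega^{k+1}$ is the projection of $\omega^k/(1+\delta)$ onto the polyhedron obtained by fixing $\sigma^{k+1}$ and $\tau^{k+1}$ in (4).

The following bounds hold for all $k$:

$$\begin{gathered}0<\sigma^k\le\tfrac35,\qquad-\tfrac35\le p^k,\zeta^k<0,\qquad\pi_k\le\tfrac{\kappa^2}{10},\qquad\|\omega^{k+1}\|\le\|\omega^k\|,\\ 1-\tfrac\kappa{10}\le a_1^k\le2,\qquad0<a_2^k<1,\qquad\tfrac3{20}\le a_0^k<1.\end{gathered}\tag{8}$$

To see this, argue by induction. The bounds on $a_1^k$ and $a_2^k$ give $s_1^k,s_2^k\in[0,1)$, so $\sigma^{k+1}>0$. The polyhedron just described then contains $0$, so $\|\omega^{k+1}\|\le\|\omega^k\|$. If $\pi_k>0$, then $\pi_k\le2\sigma^{k+1}=2o^{k+1}\le2r$. The other bounds follow from (6).

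**Lemma 2.** *Let $\theta=1-\kappa/3$ and $v=(v_1,v_2,v_3)$. One can choose $\mu,\ell,\delta,\mathcal B,r$, independently of $j$, so that $U_j\subset X$ and every reduced run has the following properties.*

*(i) The vector $(v^k,\tau^k,\omega^k)$ has norm at most $1/10$ and tends to zero R-linearly.*

*(ii) If finitely many times are marked, then $\pi_k=0$ for all large $k$.*

*(iii) If infinitely many times are marked, then $\sigma^k+\pi_k$ is not $O(\theta^k)$.*

*Proof.* **The oscillator.** Consider the linear map $J:v\mapsto v^+$ given by

$$v_1^+=v_1+\gamma v_3,\qquad v_2^+=\tfrac12(v_2+v_1^+),\qquad v_3^+=v_3+v_1-(1+\kappa)v_1^+.$$

Its eigenvalues are $1/2$ and the roots of $t^2-(2-(1+\kappa)\gamma)t+1-\gamma$. For small $\gamma$, these roots are $\Lambda=\sqrt{1-\gamma}\,e^{i\varphi}$ and its conjugate, with $\varphi\sim\sqrt{\kappa\gamma}$. Fix $\mu$ so small that

$$0<\varphi\le\tfrac1{20},\qquad|\Lambda|^{26/\varphi}\ge\tfrac12,\qquad c^{-\varphi}>\theta.\tag{9}$$

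In particular, $|\Lambda|^2>0.99$.

Choose linear coordinates $(Z,Y)\in\mathbb C\times\Re$ for $v$ in which $J(Z,Y)=(\Lambda Z,Y/2)$. The planes $Y=0$ and $v_3=-v_1$ share a nonzero vector. We normalize $Z$ to equal $1$ at that vector. Write $Z=Re^{i\psi}$.

An eigenvector for $\Lambda$ has $v_1\ne0$ and $v_2/v_1=\Lambda/(2\Lambda-1)$, which is not real. Thus $(v_1,v_2)$ are coordinates on the plane $Y=0$. Put $\psi_t^*=(2t-1)\pi/4$. By rational approximation, there are $\ell$ and $\eta>0$ such that

$$\big|\ell_{t,\pm}(v_1,v_2)-R\big(\pm2\sin(\psi-\psi_t^*)-\cos(\psi-\psi_t^*)\big)\big|\le R/10\quad\text{if }|Y|\le\eta R.\tag{10}$$

With $v_3=-v_1$, the conditions $|Y|<\eta R$, $|\psi|<\varphi/2$ and $R<\tau_{t,\pm}<3R$ define a nonempty open cone of vectors $(v_1,v_2,\tau)$. Take $\mathcal B$ with its closure in this cone, and take $r\le\inf_{\mathcal B}R/20$. If $\mathcal B$ is close enough to the origin, then $U_j\subset X$.

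**One step.** We will maintain the inequalities

$$|Y_k|\le\eta R_k,\qquad\|\tau^k\|_\infty\le3R_k,\qquad\|\omega^k\|\le R_k/10.\tag{11}$$

Suppose that they hold at time $k$. The constants in this part of the proof do not depend on $\delta$, $k$ or $j$.

Put $\ell^{k+1}=\ell(v_1^{k+1},v_2^{k+1})$. With $v_1,v_2$ fixed at their new values, the $\tau$-terms of (7) are minimized over $\tau\ge0$ at

$$\tau^\circ=(\ell^{k+1}+\delta\tau^k)_+/(1+\delta).$$

The pair $(\tau,\omega)=(\tau^\circ,0)$ is feasible. Comparing with it and using strong convexity in $\tau$, we obtain

$$\|\tau^{k+1}-\tau^\circ\|\le\sqrt\delta\,\|\omega^k\|.\tag{12}$$

Hence $\|\tau^{k+1}\|=O(\|v^{k+1}\|+R_k)$. Setting the derivatives of (7) in $v_1$ and $v_2$ to zero gives $v^{k+1}=Jv^k+O(\delta(\|v^{k+1}\|+R_k))$. It follows that $v^{k+1}=Jv^k+O(\delta R_k)$.

For small $\delta$, with the angle lifted to $\Re$, we conclude that

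$$|\Lambda|^2\le\frac{R_{k+1}}{R_k}\le|\Lambda|^{1/2},\qquad\frac\varphi2\le\psi_{k+1}-\psi_k\le2\varphi,\qquad|Y_{k+1}|\le\eta R_{k+1}.\tag{13}$$

By (12), we may also assume

$$\|\tau^{k+1}-(\ell^{k+1})_+\|_\infty\le R_{k+1}/10.\tag{14}$$

Together with (10), this gives $\|\tau^{k+1}\|_\infty\le(\sqrt5+\frac15)R_{k+1}<3R_{k+1}$.

**The gates.** Step $k$ belongs to *phase $t$ of round $l$* if

$$\psi_{k+1}-2\pi l\in[\psi_t^*-\pi/4,\ \psi_t^*+\pi/4).$$

We have $2|\sin\psi|-\cos\psi>0.7$ for $\pi/4\le|\psi|\le\pi$. In phase $t$, therefore, (10) and (14) give $b_{t'}^{k+1}\ge R_{k+1}/2>\|\omega^k\|$ for every $t'\ne t$. Only gate $t$ can be active.

Suppose that $\psi_{k+1}$ lies in the middle third of its interval. We claim that $b_t^{k+1}=0$. Since $2\sin(\pi/12)-\cos(\pi/12)<-0.44$, for small $\delta$ we have

$$\ell_{t,\pm}^{k+1}+\delta\tau_{t,\pm}^k\le-R_{k+1}/4.$$

Let $\omega^\circ$ be the projection of $\omega^{k+1}$ onto $C_t\cap\{o\le\sigma^{k+1}\}$. This set contains $0$, so $\|\omega^\circ\|\le\|\omega^{k+1}\|$. By Hoffman (1952), the distance to a nonempty polyhedron is at most the largest constraint violation times a constant that depends only on the constraint matrix. Thus $\|\omega^\circ-\omega^{k+1}\|\le c_Hb_t^{k+1}$ for a fixed $c_H$.

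Replace $\omega^{k+1}$ by $\omega^\circ$ and both entries $\tau_{t,\pm}^{k+1}$ by zero. The constraints (4) still hold. The $\tau$-terms of (7) decrease by at least $\delta^2R_{k+1}b_t^{k+1}/4$. The $\omega$-terms increase by at most $\delta^3\|\omega^k\|c_Hb_t^{k+1}$. If $\delta c_H<1/4$, optimality forces $b_t^{k+1}=0$, as claimed.

Fix a rational $\delta$ that meets all these requirements and also satisfies $c^{-\varphi}/(1+\delta)>\theta$.

**One round.** As long as (11) holds, (13) shows that each round has between $3/\varphi$ and $13/\varphi$ steps. It also shows that each phase contains a step in its middle third.

Put $\hat\omega^k=(1+\delta)^k\omega^k$. Call a coordinate *exceptional* if it is $o$, or if it is $w_0$ and the phase is 3. In phase $t$, the other coordinates of $\hat\omega$ are projected, separately from the exceptional ones, onto relaxations of their constraints in $C_t$. At least once the relaxation is zero.

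In phases 1 and 3, these moves are orthogonal to the subspace in question. In phases 2 and 4, they clip each coordinate separately. In both cases, the step with zero relaxation produces the exact projection of the vector with which the phase began. Later steps of the phase leave it unchanged.

Phase 4 also resets $o$ to zero, and $o$ stays zero through the next phases 1 and 2 because $\sigma>0$. Hence, at the ends of phases 2 and 4, $\hat\omega$ agrees with the sequence of Lemma 1, except possibly for $o$ in round 0.

We can now close the induction. Suppose that $\|\omega\|\le R/20$ at the start of a round, as holds initially. By (9) and (13), $R$ loses at most a factor of two during the round, while $\|\omega\|$ does not increase. So (11) holds throughout the round. By Lemma 1(ii), $\|\omega\|\le R/20$ holds again at its end. Assertion (i) follows from (11) and (13) when $\mathcal B$ is close enough to the origin.

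**The signals.** If $l\ge1$ is not marked, then $w_0=o=0$ at the start of phase 3. Thus $o=0<\sigma$ throughout round $l$, and $\pi_k=0$ in that round. This proves (ii).

If $l\ge1$ is marked, the optimality conditions in phase 3 give

$$(1+\delta)(w_0+o)^{k+1}=(w_0+o)^k-\pi_k/\delta^3.$$

Take a step $k$ of that phase with $b_3^{k+1}=0$. Then $w_0^{k+1}=o^{k+1}\le\sigma^{k+1}$, and Lemma 1(i) yields

$$2\sigma^{k+1}+\delta^{-3}\sum_{k-13/\varphi\le i\le k}\pi_i\ \ge\ \frac{c_0c^{-2l}}{(1+\delta)^{k+1}}\ \ge\ \frac{c_0}{1+\delta}\Big(\frac{c^{-\varphi}}{1+\delta}\Big)^k.$$

The last inequality uses $k\ge3l/\varphi$. Since $c^{-\varphi}/(1+\delta)>\theta$, assertion (iii) follows. □

### 3.3. Proof of Theorem 1

Use a machine that has finitely many marked times exactly when $j\in\mathcal H$.

By (8) and Lemma 2(i), every reduced run stays inside the box. It also satisfies

$$a_\pm=\tfrac12(a_0\pm\mu v_3)>0,\qquad a_+^2+a_-^2<0.51<a_1^2.$$

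By (5) and (8), $a_i+d_i\le0$ for $i=1,2$. Step 1 therefore keeps scenario 3 and drops whichever of scenarios 1 and 2 has the larger $a_i$. By (1) and induction, every run of Algorithm 1 from $U_j$ is a reduced run. Its multipliers are bounded by (3).

*Case $j\in\mathcal H$.* By Lemma 2(ii), $\pi_k=0$ from some time on. If a burst occurs after that time, then (6) and (8) give

$$a_1^{k+1}-1\ge-\tfrac\kappa{10}+\tfrac\kappa2\cdot\tfrac9{10}>0.$$

Thereafter $a_1\ge1>a_2$, so no further burst occurs.

After the last burst, $1-a_2$ is multiplied by $1-\kappa/2$ at each step. By (6) and Lemma 2(i), $x^k\to0$ and $s^k$ converges, both R-linearly. By (3), $\lambda^k$ converges R-linearly as well. This proves (a).

*Case $j\notin\mathcal H$.* Suppose that there are finitely many bursts. Then (6) gives $1-a_2^k=O(\theta^k)$ and $(a_1^k-1)_+=O(\theta^k)$. For large $k$ we have $a_1^{k+1}\ge a_2^{k+1}$, and hence

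$$\pi_k\le\beta(a_1^k-1)+1-a_2^{k+1}=O(\theta^k).$$

Since $1/(1+\kappa)<\theta$, it follows that $\sigma^k=O(\theta^k)$. This contradicts Lemma 2(iii), so there are infinitely many bursts.

At a burst, the entry of $y^{k+1}$ for the row $g_1$ is zero. The residual is then at least $1-\sigma^{k+1}\ge2/5$, so (H) fails. Moreover, (6) and (8) give

$$\kappa/5\le\sigma^{k+1}\le3/5,\qquad p^{k+1}\le-\kappa/4.$$

Any accumulation point of these iterates violates scenarios 1 and 2. It does not minimize $f$ over $X$, because that minimizer has $\sigma=0$. This proves (b).

*The default initialization.* Choose a rational $x^0\in U_j$ with $p^0=-1/2$ and $\zeta^0=-6/25$. Then $a_0^k\ge6/25$, and (6) gives $\zeta^k\ge\zeta^0+\kappa/40$ for all $k\ge1$.

We have $\partial_\zeta f(x^0)=\rho/50$. All other partial derivatives at $x^0$ become arbitrarily small, uniformly in $j$, when $\mathcal B$ and $r$ are scaled down. We can therefore arrange that

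$$\nabla f(x^0)^T(x-x^0)\ge0\tag{15}$$

holds strictly at every $x\in X$ with $\zeta\ge\zeta^0+\kappa/40$.

Add (15) to $X$. Then $x^0$ is the unique minimizer of $f$ on the new polytope. This polytope still contains every reduced run from $x^0$, the origin, and the two points used in Section 3.1. Since $\sigma^0<\kappa/5$, the accumulation point in (b) is not $x^0$. The preceding proof therefore applies. □

**Corollary 1.** *Fix rational $\kappa\in(0,1]$, $\rho>0$, $h\ge0$ and a computable tie-breaking rule. Consider rational instances with a strongly convex quadratic objective over a polytope, rational bounds $d_i$, rational $x^0$, and $\lambda^0=0$.*

*(i) Deciding (H) is Σ₂-complete. This remains true for one fixed three-scenario instance with variable $x^0$, and for three-scenario instances with the default initialization.*

*(ii) No computable function of the input bounds, on all runs satisfying (H), the last iteration with residual at least $2/5$.*

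*Proof.* The iterates are rational and computable. Condition (H) says that some integer bounds $\|\lambda^k\|^2+\sum_{i<k}\|\lambda^{i+1}-\lambda^i\|^2$ for all $k$. This is a Σ₂ condition. Hardness follows from Theorem 1 with a Σ₂-complete set $\mathcal H$.

Suppose that a bound as in (ii) existed. Then $j\notin\mathcal H$ would hold exactly when a residual of at least $2/5$ occurs after that bound. The complement of $\mathcal H$ would be recursively enumerable, which is false. □

In particular, every sound system of finite, mechanically checkable certificates misses some run on which (H) holds. It also misses some run on which (H) fails.

## 4. Large Penalties and the Stopping Test

The instance in Theorem 1 is tuned to $\rho$, and that theorem concerns the run without Step 3. The next result treats all large penalties at once and applies to the stopping test.

**Theorem 2.** *Fix a rational $\kappa\in(0,1)$ and a recursively enumerable set $\mathcal H$. There are a feasible rational instance of (P) with $f=0$, a polytope $X$, one row per scenario and $K=4$, and rational points $x^0(j)\in X$ computable from $j$, with the following property. For all $\rho>0$ and $0\le h\le\rho/100$, consider the run from $x^0(j)$ and $\lambda^0=0$.*

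*(a) If $j\in\mathcal H$, it satisfies (H) and converges to a feasible point.*

*(b) If $j\notin\mathcal H$, its residual exceeds $1/2$ at every iteration.*

For $0<\epsilon\le1/4$, Algorithm 1 therefore stops exactly when $j\in\mathcal H$. If $\mathcal H$ is undecidable, so is termination, and the length of the terminating runs has no computable bound.

*Proof.* Take a machine that has a marked time exactly when $j\in\mathcal H$. Let $x=(\tau_1,\dots,\tau_4,\sigma,\omega)$. For a small rational $\delta\le1/50$, define $X$ by $\|x\|_\infty\le5$ and

$$o\le\sigma,\qquad\tau_t\le\delta,\qquad\tau_t+\tau_{t'}\le\delta\ \ (t\ne t'),\qquad\tau_t+\nu^T\omega\le\delta\ \ (\nu\in\mathcal N_t).$$

There is one scenario per coordinate, so $N>8$, and we set $\alpha=4/N$. Scenarios 1–4 have the rows $\tau_t-1$. Scenario 5 has the row $\sigma-L$, where $L\in(1,3/2)$ is chosen below. The other scenarios have the idle rows $\omega_i+15$. The point with $\sigma=2$ and all other entries zero is feasible.

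The point with $\tau=-5\cdot\mathbf 1$, $\sigma=o=-5$ and all other entries zero lies in $X$. Hence $d_i\le-6$ for $i\le5$. All values $a_i$ below are at most $3$. By (1)–(2), each iteration *selects* an index $i\le5$ with the smallest $(a_i)_+$ and sets

$$x^{k+1}=\Pi_X\big(x^k+\gamma(a_i^k)_+e_i\big),\qquad\gamma=\rho/(\rho+h)\ge0.99,$$

where $\Pi$ denotes Euclidean projection.

**The projections.** Let $\tilde C_t=\{(\sigma,\omega):\omega\in C_t,\ o\le\sigma\}$. By Carathéodory's theorem, there is a positive rational $r\le\delta/2$ such that the projection of any vector of norm at most $r$ onto $\tilde C_t$ has multipliers with sum at most $\delta$.

Suppose that $\bar\tau_t\ge1/2$, that $\bar\tau_{t'}\in[0,\delta]$ for $t'\ne t$, and that $\|(\bar\sigma,\bar\omega)\|\le r$. Then

$$\Pi_X(\bar\tau,\bar\sigma,\bar\omega)=\big(\delta e_t,\ \Pi_{\tilde C_t}(\bar\sigma,\bar\omega)\big).\tag{16}$$

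Indeed, the right side lies in $X$. The optimality conditions hold with the multipliers of the cone projection, the multipliers $\bar\tau_{t'}$ on $\tau_t+\tau_{t'}\le\delta$, and a remaining multiplier of at least $1/2-5\delta$ on $\tau_t\le\delta$.

Start from $\tau^0=\delta(3,0,1,2)/6$, $\sigma^0=0$, and a rational $\omega^0\in O_j$ with $o^0=0$ and $\|\omega^0\|\le r$.

**The order of selection.** Consider the run in which the indices $1,2,3,4$ are selected cyclically. Let $W_k$ be the entry of $u^k$ for the index selected at time $k$. By (3) and (16), selection adds $\kappa(1-\delta)$ to this entry. The next step maps it by $u\mapsto\beta u+\kappa\delta$, and the following two steps multiply it by $\beta$. Hence

$$W_{k+4}=\beta^3W_k+\beta^2\kappa(\beta+\kappa\delta),\qquad0\le W_0,\dots,W_3\le\delta.$$

Let $W^*$ be the fixed point and put $L=1+W^*$. As $\delta\to0$, $W^*$ tends to $\beta^3/(1+\beta+\beta^2)\in(0,1/3)$. For small $\delta$, therefore, $W_k<W^*$ and $W_k\to W^*$.

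We check that the scheduled index has the strictly smallest $a_t$ among $t\le4$. Among indices not yet selected, this follows from the choice of $\tau^0$. For the others, first set $\delta=0$ in the recursion. Then $W_k$ is nondecreasing. An index last selected $i\le3$ steps earlier has

$$u^k=\beta^{i-1}(W_{k-i}+\kappa)\ge W_k+\beta^2\kappa^2.$$

Since $\beta^3<1$, a positive $\delta$ changes every $a_t^k$ by $O(\delta)$, uniformly in $k$. The order thus persists for small $\delta$.

The actual run is consequently cyclic until index 5 is selected. During that time, $(\sigma,\omega)$ undergoes cyclic projections onto the cones $\tilde C_t$.

**The two cases.** If $j\notin\mathcal H$, Lemma 1 gives $o=\sigma=0$ throughout. Then $a_5=L>1+W_k$, so index 5 is never selected. The selected row has residual $1-\delta$ at every step, which proves (b).

Let $j\in\mathcal H$, and suppose that index 5 is never selected. In the first marked round, the projection onto $\tilde C_3$ raises $\sigma$ to one third of the incoming value $w_0>0$. The sequence $\sigma^k$ is nondecreasing and bounded, so it has a positive limit, and $u_5^k\to0$. Thus $\lim a_5^k<L=\lim(1+W_k)$, a contradiction.

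At the first selection of index 5, we have $0\le\sigma\le r$ and $|u_5|\le r$. While that index is selected, only $\sigma$ moves, and

$$s_5=(L-\sigma+u_5)_+,\qquad\sigma^+=\sigma+\gamma s_5,\qquad u_5^+=\beta u_5+\kappa(1-\gamma)s_5.$$

By induction, $s_5\le2$ and $|u_5|\le0.02$. Whenever $s_5>0$, we have $\sigma^+=L+u_5-(1-\gamma)s_5$, which lies within $0.04$ of $L$. From the next step on, therefore, $a_5\le0.06$, whereas $a_t\ge1-\delta$ for $t\le4$. So index 5 is selected forever.

Since $\sigma^k$ is nondecreasing and bounded, $\sum_ks_5^k<\infty$. By (3), $\sum_k\|u^k\|<\infty$, so (H) holds. Finally, $s_5^k\to0$ and $u_5^k\to0$ give $\lim\sigma^k\ge L$. The limit is thus feasible, which proves (a). □

## 5. Conclusions

Hypothesis (H) cannot be removed from the convergence theorem for ALDM, replaced by an equivalent decidable condition, or supplemented with a computable iteration bound. For fixed rational parameters with $\kappa\le1$, it is Σ₂-complete already on three-scenario problems, whose global solution requires only three convex quadratic programs. The difficulty therefore belongs to the iteration rather than to the optimization problem.

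Both constructions use exact arithmetic and an exact limiting tie in the knapsack step. Theorem 1 is stable under perturbation of the starting point, but we claim no stability under perturbation of the data. The results leave room for sufficient conditions, for convergence on generic instances, and for variants with adaptive penalties. We do not know whether one instance can be Σ₂-hard for all large penalties simultaneously.
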